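\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}

\title{The Iteration Complexity of Locating Change Points\\ in High-Dimensional Phase Retrieval\\ via Bounds on Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

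\begin{abstract}
We consider a high-dimensional generalized linear model with an even link, such as phase retrieval, whose signal switches between two orthogonal vectors at up to $K$ unknown times. Existing approximate message passing (AMP) denoisers use a change point prior only through its marginals, and so treat these data as an unordered mixture. We ask how many iterations it takes to profit from the order of the samples. We show that every adaptive algorithm making at most a small power of the dimension in matrix--vector products is matched, up to a logarithmic factor and an arbitrarily small loss in signal strength, by a linear AMP iteration with matrix-valued sample weights. Between the thresholds for labelled and for unordered data, the cost is then exponential in $K$. For change points on a grid, the exponent lies between the best rate of a binary code and the first McEliece--Rodemich--Rumsey--Welch bound, at a relative distance set by the sampling ratio. We determine it within a factor $3/2$ throughout, and asymptotically at both ends. Searching over scalar weights gives exactly the Elias--Bassalygo exponent, which is exponentially suboptimal near the upper threshold.
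\end{abstract}

\section{Introduction}

Data collected over time often move back and forth between a few regimes. Each visit to a regime may be too short to fit a high-dimensional model, even though the visits together contain enough samples. One can ignore the time stamps and fit a mixture, at a cost in sample size. Alternatively, one can try to find the change points and pool the matching segments, which seems to require an estimate of the signals in the first place. This paper measures the computational cost of the second option.

We work in the change point model of \citet{ALGV}, with two recurring signals $\beta_1,\beta_2\in\R^p$:
\begin{equation}\label{eq:model}
y_i=q(X_i^\top\beta_{\psi_i},\varepsilon_i),\qquad i=1,\dots,n.
\end{equation}
The covariates $X_i$ are Gaussian, the $\varepsilon_i$ are noise variables, $q$ is known, and $n/p\to\delta$. The \emph{configuration} $\psi\in\{1,2\}^n$ is unknown. Its change points are the indices $i$ with $\psi_i\ne\psi_{i-1}$, and there are at most $K$ of them.

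\subsection{Phase Retrieval with Change Points}

We study even links, $q(z,v)=q(-z,v)$, the main example being phase retrieval, $q(z,v)=|z|+v$. For $\zeta\sim\N(0,1)$ and $Y=q(\zeta,\varepsilon_1)$, let
\[
h(y):=\E[\zeta^2-1\mid Y=y],\qquad \lambda:=\E\,h(Y)^2 .
\]
Noiseless phase retrieval has $\lambda=2$. Suppose that the signals are orthonormal and each generates half of the samples. If $\psi$ is known, a spectral method finds vectors correlated with the signals once $\delta>2/\lambda$ \citep{MM,LL}. If the order of the samples is discarded, the optimal spectral threshold is $4/\lambda$ \citep{ZMV}.

\paragraph{The Value of the Order}
The approximate message passing (AMP) algorithm of \citet{ALGV} accepts any prior on $\psi$ and allows non-separable denoisers. However, the denoiser that optimizes their ensemble state evolution depends on the prior only through the marginals of the $\psi_i$ (see their Section 3.2 and Appendix F). If these marginals are uniform, the iteration is the one for mixed regression \citep{TV}. One could instead let the denoisers couple neighbouring samples, update the prior along the way, or restart from many guesses of $\psi$. \emph{For $2/\lambda<\delta<4/\lambda$, how many iterations does the best such method need?}

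\paragraph{Main Contributions}
We count products with the design matrix and its transpose, and allow arbitrary computation between products. Our results cover up to $p^\gamma$ products, for an absolute constant $\gamma>0$.

We first reduce the question to linear algebra. A \emph{lift} assigns an $m\times m$ weight matrix to each sample, and its \emph{gain} on $\psi$ is a spectral radius. Every algorithm with $T$ products yields a random lift of width $3T$, and learns nothing about configurations on which that lift has gain below $1-\epsilon$ (Theorem \ref{thm:lower}). Conversely, a lift of width $m$ yields an AMP algorithm with $O(m\log p)$ products that segments every configuration on which the gain exceeds $1+\epsilon$ (Theorem \ref{thm:upper}). For $K$ uniformly placed change points, the cost is therefore $e^{\Theta(K)}$ throughout $2/\lambda<\delta<4/\lambda$, up to the factor $\log p$ (Corollary \ref{cor:uniform}).

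We then study the exponent when the change points lie on a grid (Theorem \ref{thm:grid}). Put $d=1-2/(\lambda\delta)$. The exponent is at least the best rate of binary codes with relative distance $d$, and at most the first McEliece--Rodemich--Rumsey--Welch (MRRW) bound on that rate. For codes, the ratio of the known upper and lower bounds diverges as $d\to1/2$. For our problem we prove a second lower bound, which is always within a factor $3/2$ of the MRRW bound and matches it as $d\to1/2$. Searching over scalar sample weights, the natural restart strategy, has exactly the Elias--Bassalygo exponent. Near the upper threshold this is worse by an unbounded factor in the exponent.

\paragraph{Approximate Message Passing and Query Complexity}
AMP is optimal among first order methods with a fixed number of iterations \citep{CMW,MW}. Its growth from a random start was analysed by \citet{LFW} for a spiked matrix. For one spiked matrix, \citet{SER} proved that adaptive algorithms need order $\log p$ products, and we borrow their idea of truncating a likelihood ratio according to the overlaps of the queries. Our description of adaptive products extends the Gaussian conditioning arguments of \citet{Bol} and \citet{BHSW}. The reduction of adaptive algorithms to block Krylov methods by \citet{Chewi} relies on rotational invariance, which the responses and the time index destroy in our model. To our knowledge, no earlier lower bound for this problem grows with $K$.

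Scalar sample weights were used for change point inference by \citet{AV}, and matrix weights of fixed size appear in spectral methods for multi-index models \citep{KMP}. Our lift for the MRRW bound is indexed by small subsets of the grid, in the spirit of the Kikuchi hierarchy \citep{WEM}. \citet{LZZ} found a related computational barrier, caused by unknown layer types, in multi-layer block models.

\paragraph{Binary Codes}
Our upper bound turns the certificate of \citet{MRRW}, in the form given by \citet{FT} and \citet{NS09}, into an algorithm. Our entropy bound starts from the random access argument of \citet{Nayak}. It involves the bias of the pretty good measurement, which \citet{AG} recently used to unify and improve the classical rate bounds. They also observe that commuting states give at best the Elias--Bassalygo bound, which parallels our result on scalar weights. A logarithmic gap above the Gilbert--Varshamov bound was shown for Delsarte's linear program by \citet{NS05}.

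\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\spr$ for the spectral radius, and $\circ$ for the entrywise product. Logarithms are natural and $H$ is the binary entropy. For $a\in\{1,2\}$, let $\sigma^a=\sigma^a(\psi)\in\{0,1\}^n$ be the indicator of $\{i:\psi_i=a\}$. We also write $h\in\R^n$ for the vector with entries $h_i=h(y_i)$.

\paragraph{Model Assumptions}
The design $X\in\R^{n\times p}$ has i.i.d.\ $\N(0,1)$ entries and $n/p\to\delta\in(0,\infty)$. The noise is i.i.d.\ and independent of $X$. The link is even and $\lambda>0$; no smoothness is assumed. The matrix $B=[\beta_1,\beta_2]$ has orthonormal columns. It is uniformly distributed, independently of everything else, in the lower bounds, and arbitrary in the upper bounds. A configuration is \emph{admissible} if it has at most $K$ change points and uses each label at least $n/10$ times. Throughout, $\gamma>0$ is a small absolute constant and $K\le p^\gamma$.

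\paragraph{Algorithms}
An \emph{algorithm with $T$ products} sees $y$ and a random seed, and adaptively requests at most $T$ vectors of the form $Xu$ or $X^\top r$. For example, $t$ iterations of the AMP of \citet{ALGV} with $L$ columns use $2Lt$ products, whatever the denoisers.

Let $P_\psi$ be the law of everything the algorithm sees under \eqref{eq:model}. Let $Q$ be the corresponding law when $y$ consists of i.i.d.\ copies of $Y$ independent of $X$. For a random configuration $\Psi$, the algorithm is \emph{blind} if $\E\TV(P_\Psi,Q)\to0$. Under any bounded loss, a blind algorithm does asymptotically no better than a guess made without data.

Divide $[n]$ into $\lfloor p^{0.02}\rfloor$ intervals, called \emph{cells}, whose lengths differ by at most one. A cell is \emph{pure} if $\psi$ is constant on it. An algorithm \emph{segments} $\psi$ if it assigns a label to each cell and, with probability $1-o(1)$, all pure cells are correct up to a global swap. If every segment is at least twice as long as the longest cell, the number of change points is then exact, and the Hausdorff error divided by $n$ is $O(p^{-0.02})$.

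\paragraph{Lifts}
A \emph{lift of width $m$} is a tuple $W=(W_1,\dots,W_n)$ of real $m\times m$ matrices with
\begin{equation}\label{eq:lift}
\sum_{i=1}^nW_iW_i^\top\preceq I_m,\qquad \max_i\|W_i\|\le n^{-2/5}.
\end{equation}
The second condition follows from the first if $W_i$ is constant on intervals of length at least $n^{4/5}$. Define
\[
W(\sigma):=\sqrt{\frac\lambda p}\sum_{i=1}^n\sigma_iW_i,\qquad
\gain(W,\psi):=\max_{a\in\{1,2\}}\spr W(\sigma^a).
\]
By \eqref{eq:lift}, $\|W(\sigma)\|\le\sqrt{\lambda/p}\,|\sigma|$. A direct sum of lifts is a lift, and its gain is the largest of their gains. A lift of width one is a vector of sample weights, so a \emph{diagonal} lift tries $m$ such vectors in parallel.

\section{Lifted AMP and Main Results}\label{sec:main}

\paragraph{Lifted AMP}
We use orthogonalization in place of the Onsager correction. The $t$th \emph{step} takes an input $\tilde r_t\in\R^n$ and uses two products. Let $r_t$ be the normalized component of $\tilde r_t$ orthogonal to $r_1,\dots,r_{t-1}$. Let $u_t$ be the normalized component of $X^\top r_t$ orthogonal to $u_1,\dots,u_{t-1}$. With fresh $\xi_t'\sim\N(0,I_n)$, the output is
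\begin{equation}\label{eq:g}
g_t=\Pi_tXu_t+(I-\Pi_t)\xi'_t,\qquad \Pi_t:=I_n-\sum_{k\le t}r_kr_k^\top .
\end{equation}
Given a lift $W$, iteration $k\ge1$ forms the $n\times m$ matrix with rows
\begin{equation}\label{eq:amp}
\tilde R^k_i=\lambda^{-1/2}h(y_i)\,W_iG^{k-1}_i+n^{-1/2}S_k\Omega^k_i,\qquad i\in[n].
\end{equation}
It applies one step to each column and collects the outputs in $G^k\in\R^{n\times m}$. Here $G^0=0$, the $\Omega_i^k$ are independent $\N(0,I_m)$ vectors, $S_1=I$, and $S_k=(I-\sum_iW_iW_i^\top)^{1/2}$ for $k\ge2$.

To read off the labels, draw $\lceil\log p\rceil$ \emph{pilot} cells uniformly at random, and after each step compute the scores
\[
s_I(g_t):=\frac1{|I|}\sum_{i\in I}h(y_i)\,g_{t,i}^2 .
\]
Stop iterating at the first $t$ for which some pilot cell $I$ has $s_I(g_t)\ge p^{-0.44}$. Take one last step with input $(\lambda|I|)^{-1/2}\one_I\circ h\circ g_t$. Give label $1$ to the cells $I'$ with $s_{I'}(g_{t+1})\ge p^{-0.475}$, and label $2$ to the others. The algorithm has a parameter $\epsilon>0$ and gives up after $k_{\max}=1+\lceil\log p/\log(1+\epsilon)\rceil$ iterations.

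\subsection{Lifts Characterize Adaptive Algorithms}

\begin{theorem}\label{thm:lower}
Suppose that the model assumptions of Section \ref{sec:prelim} hold, and fix $\epsilon\in(0,1)$. For every algorithm with $T\le p^\gamma$ products there is a random lift $W$ of width $3T$, whose law does not depend on $\psi$, such that
\[
\TV(P_\psi,Q)\le\P\big(\gain(W,\psi)\ge1-\epsilon\big)+o(1).
\]
The error term is uniform over algorithms and admissible $\psi$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. While the overlaps between the queries and the signals are small, they solve a triangular linear system. Its coefficients can be read from a run of the algorithm on pure noise, and the algorithm learns nothing unless the system is badly conditioned. Schottky's theorem from complex analysis converts bad conditioning into a large eigenvalue of a nearby lift.

\begin{theorem}\label{thm:upper}
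Suppose that the model assumptions of Section \ref{sec:prelim} hold, and fix $\epsilon\in(0,1)$. With a lift $W$ of width $m\le p^\gamma$, lifted AMP uses $O(\epsilon^{-1}m\log p)$ products and segments every admissible $\psi$ with $\gain(W,\psi)\ge1+\epsilon$. The failure probability tends to zero uniformly in $W$, $\psi$ and $B$.
\end{theorem}

The proof, in Appendix \ref{app:upper}, follows the overlaps as they grow from $p^{-1/2}$ to $p^{-0.22}$. The width and the number of iterations both diverge, so we use a finite-sample recursion in place of state evolution.

\subsection{When the Marginals Are Enough}

The next bound holds for every prior on the configuration.

\begin{proposition}\label{prop:prior}
Let $\Psi,\Psi'$ be independent draws from any prior, and let $W$ be a lift of width $m$. For $a\in\{1,2\}$, $\mu>0$ and $0<\eta\le\mu^2$,
\[
\P\big(\spr W(\sigma^a(\Psi))\ge\mu\big)^2\le\frac{\lambda nm}{p\eta}\;
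\P\Big(\frac\lambda p\ip{\sigma^a(\Psi)}{\sigma^a(\Psi')}>\mu^2-\eta\Big).
\]
\end{proposition}

The overlap on the right has mean $(\lambda/p)\sum_i\P(\Psi_i=a)^2$. This is also the square of $\E W(\sigma^a(\Psi))$ for the scalar weights $W_i\propto\P(\Psi_i=a)$ of unit norm. Thus, whenever the overlap concentrates, beating the marginals requires a large width.

\begin{corollary}\label{cor:uniform}
Let $\Psi$ have a uniform first label and exactly $K$ uniformly placed change points, where $K\to\infty$.
\begin{enumerate}
\item[(a)] If $\delta>4/\lambda$, lifted AMP segments $\Psi$ with $O(\log p)$ products.
\item[(b)] If $2/\lambda<\delta<4/\lambda$, there are $c,C>0$, depending only on $\lambda\delta$, with the following property. Every algorithm with at most $\min\{e^{cK},p^\gamma\}$ products is blind. If $e^{CK}\le p^\gamma$, lifted AMP segments $\Psi$ with $O(e^{CK}\log p)$ products.
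\item[(c)] If $\delta<2/\lambda$, every algorithm with at most $p^\gamma$ products is blind.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix \ref{app:prior}. In particular, once $K/\log\log p\to\infty$, no choice of denoisers lets AMP of fixed width go below the mixture threshold $4/\lambda$ in a polylogarithmic number of iterations.

\subsection{The Exponent for Change Points on a Grid}

Let $K$ be even and divide $n$, and split $[n]$ into $K$ equal consecutive blocks. Let $\mathcal B_K$ be the set of configurations that are constant on blocks and give each label to $K/2$ of them. For $2/\lambda<\delta<4/\lambda$, put
\[
b:=\frac4{\lambda\delta}-1\in(0,1),\qquad d:=\frac{1-b}2=1-\frac2{\lambda\delta}.
\]
Let $A_2(K,D)$ be the largest size of a binary code of length $K$ and distance $D$, and define
\[
R(d):=\sup_{d'>d}\ \liminf_{K\to\infty}\frac1K\log A_2(K,\lceil d'K\rceil).
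\]
The Gilbert--Varshamov bound says that $R(d)\ge\log2-H(d)$. Finally, let
\[
E_{\rm ent}(b):=\frac{b^2\operatorname{arccosh}(1/b)}{2\sqrt{1-b^2}},\quad
E_{\rm MRRW}(b):=H\Big(\frac{1-\sqrt{1-b^2}}2\Big),\quad
E_{\rm EB}(b):=\log2-H\Big(\frac{1-\sqrt b}2\Big).
\]
The last two are the first MRRW bound and the Elias--Bassalygo bound at relative distance $d$.

\begin{theorem}\label{thm:grid}
Let $2/\lambda<\delta<4/\lambda$, let $K\to\infty$, and let $\Psi$ be uniform on $\mathcal B_K$. Fix $\eta>0$ and set
\[
E_-:=\max\{R(d),E_{\rm ent}(b)\},\qquad E_+:=\min\{E_{\rm MRRW}(b),E_{\rm EB}(b)\}.
\]
There is $\epsilon>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Every algorithm with at most $\min\{e^{(E_--\eta)K},p^\gamma\}$ products is blind.
\item[(b)] For large $p$, some lift of width at most $e^{(E_++\eta)K}$ has gain at least $1+\epsilon$ on all of $\mathcal B_K$. If $e^{(E_++\eta)K}\le p^\gamma$, lifted AMP segments every $\psi\in\mathcal B_K$ with $O(e^{(E_++\eta)K}\log p)$ products.
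\item[(c)] For diagonal lifts the exponent is exactly $E_{\rm EB}(b)$. Width $e^{(E_{\rm EB}(b)+\eta)K}$ suffices for gain $1+\epsilon$ on all of $\mathcal B_K$, while width at most $e^{(E_{\rm EB}(b)-\eta)K}$ forces $\P(\gain(W,\Psi)\ge1-\epsilon)\to0$.
\item[(d)] We have $E_+\le\frac32E_-$. As $\delta\downarrow2/\lambda$, both $E_-$ and $E_+$ tend to $\log2$. As $\delta\uparrow4/\lambda$,
\[
E_-\sim E_+\sim\tfrac12b^2\log(1/b),\qquad\text{whereas}\qquad E_{\rm EB}(b)\sim\tfrac12b .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:grid}. Codes enter because weights tuned to one configuration have gain below one on any configuration whose relative distance from it, and from its label swap, exceeds $d$. Proposition \ref{prop:prior} shows that matrix weights cannot avoid paying for each word of such a code. Just above $2/\lambda$, exhaustive search over $\mathcal B_K$ is therefore essentially optimal. Table \ref{tab:exp} evaluates the bounds for noiseless phase retrieval.

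\begin{table}[ht]
\centering
\begin{tabular}{cccccc}\toprule
$\delta$ & $b$ & Gilbert--Varshamov & $E_{\rm ent}$ (lower) & $E_{\rm MRRW}$ (upper) & $E_{\rm EB}$ (scalar weights)\\\midrule
$5/4$ & $0.6$ & $0.193$ & $0.247$ & $0.325$ & $0.341$\\
$5/3$ & $0.2$ & $0.020$ & $0.047$ & $0.056$ & $0.104$\\
$20/11$ & $0.1$ & $0.005$ & $0.015$ & $0.018$ & $0.051$\\\bottomrule
\end{tabular}
\caption{Exponents per block for $\lambda=2$, where the window is $1<\delta<2$.}\label{tab:exp}
\end{table}

\section{Discussion}

In model \eqref{eq:model}, the order of the samples is worth a factor of two in sample size. An algorithm built on matrix--vector products must pay exponentially in $K$ for any fixed part of that factor. We close with the limits of these results.

\paragraph{The Exact Exponent}
Theorems \ref{thm:lower} and \ref{thm:upper} reduce the exponent to a deterministic problem about spectral radii. We have not solved that problem at any fixed $b\in(0,1)$. By Theorem \ref{thm:grid}(a), every algorithm for $\mathcal B_K$ gives an upper bound on $R(d)$. It would be interesting to know whether the improved code bounds of \citet{AG} are attained by lifts.

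\paragraph{The Computational Model}
The bounds on the exponent are two-sided when $\log\log p\ll K\le c\log p$. For $K\ge C\log p$ we show only that more than $p^\gamma$ products are needed, and we have not optimized $\gamma$. Since $p$ products reveal $X$, our lower bounds do not apply to all polynomial-time algorithms.

\paragraph{Other Links and Signals}
The lower bound uses the symmetry of $\zeta$ given $Y$. It does not cover the linear, logistic and rectified linear links, for which $\E[\zeta\mid Y]\ne0$. Correlated signals, and more than two regimes, remain open.

\appendix

\section{An Exact Description of Adaptive Products}\label{app:rounds}

In Appendices \ref{app:rounds}--\ref{app:upper}, $x\prec x'$ and $x=\Op(x')$ mean that the norm of $x$ is at most $(TK\log p)^Cx'$ for an absolute constant $C$ and all large $p$. Only finitely many such constants occur, and we choose $\gamma$ so that all these factors are at most $p^{0.001}$. If $V_1,\dots,V_n$ are independent with $\E|V_i|^k\le(Ck)^{Ck}$ for all $k$, and $w$ is deterministic, then
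\begin{equation}\label{eq:conc}
\sum_iw_i(V_i-\E V_i)\prec|w|\qquad\text{with probability }1-p^{-\omega(1)}.
\end{equation}
This follows from symmetrization, Khintchine's inequality and Markov's inequality with $k\asymp\log^2p$. It applies to products of a bounded number of Gaussians and factors $h_i$, because $\E|h_i|^k\le\E|\zeta^2-1|^k$. Note that $\E h_i=0$.

\paragraph{Rounds}
We put every algorithm in a standard form. Let $X^t:=X(I-\sum_{k<t}u_ku_k^\top)$. In a \emph{left round}, the algorithm chooses a unit vector $r_t\perp r_1,\dots,r_{t-1}$, and we write $(X^t)^\top r_t=\nu_tu_t$ with $\nu_t>0$ and $|u_t|=1$. In a \emph{right round}, it chooses a unit vector $u_t\perp u_1,\dots,u_{t-1}$, and we set $r_t=0$ and $\nu_t=0$. In both cases it receives $(u_t,\nu_t,g_t)$, with $g_t$ as in \eqref{eq:g}. The \emph{transcript} consists of $y$, the seed and these triples.

By induction $\Pi_{t-1}X^t=X^t$, and so $Xu_t=\nu_tr_t+\Pi_tg_t$. Hence $X-X^t$ is known before round $t$, and any product can be computed from one further round. A step of lifted AMP is a left round.

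Let $Z:=XB\in\R^{n\times2}$, with columns $Z_1,Z_2$. Take independent variables $\xi_t\sim\N(0,I_n)$, $\chi_t\sim\chi_{p-t-1}$ and $\alpha_t^\circ$, independent of $Z$, $y$ and the seed. Here $\alpha^\circ_t$ consists of the first two coordinates of a uniform unit vector in $\R^{p-t+1}$.

\begin{lemma}\label{lem:rounds}
Under $P_\psi$, the transcript can be generated jointly with $Z$ as follows, starting from $Z^1=Z$. In a left round,
\[
f_t=(Z^t)^\top r_t,\qquad \nu_t^2=|f_t|^2+\chi_t^2,\qquad\alpha_t=f_t/\nu_t,
\]
and $u_t$ is a fresh uniform unit vector orthogonal to $u_1,\dots,u_{t-1}$. In a right round, $\alpha_t=\alpha_t^\circ$ and $f_t=\sqrt p\,\alpha_t$. In both cases, with $c_t=(1-|\alpha_t|^2)^{1/2}$,
\begin{equation}\label{eq:rec}
g_t=\xi_t+\Pi_t\big(Z^t\alpha_t+(c_t-1)\xi_t\big),\qquad
Z^{t+1}=\Pi_t\Big(Z^t\Big(I-\frac{\alpha_t\alpha_t^\top}{1+c_t}\Big)-\xi_t\alpha_t^\top\Big).
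\end{equation}
Under $Q$, we have instead $g_t=\xi_t$. In left rounds, $\nu_t$ is then a fresh $\chi_{p-t+1}$ variable and $u_t$ is as above.
\end{lemma}

\begin{proof}
We show by induction that, given the variables generated before round $t$,
\[
X^t\overset{d}{=}[Z^t,\ \Pi_{t-1}\Xi]\,O^\top .
\]
Here $\Xi$ is a standard Gaussian $n\times(p-t-1)$ matrix, and $O$ is an independent uniform orthonormal basis of $\{u_1,\dots,u_{t-1}\}^\perp$. For $t=1$ this holds because $B$ is uniform and $y$ depends on $X$ only through $Z$. We may multiply both factors on the right by any orthogonal matrix independent of $O$, and the new basis is again uniform and independent.

In a left round, rotate the last $p-t-1$ columns, as a function of $\Xi^\top r_t$, so that this vector becomes $\chi_te_1$. Since $\Pi_t\Xi$ is independent of $\Xi^\top r_t$, the first factor becomes $[Z^t,\ \chi_tr_t+\Pi_t\xi_t,\ \Pi_t\Xi']$ with $\Xi'$ standard Gaussian. Next multiply its first three columns by the orthogonal matrix
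\begin{equation}\label{eq:rot}
\begin{bmatrix}\alpha_t& I-\alpha_t\alpha_t^\top/(1+c_t)\\ c_t&-\alpha_t^\top\end{bmatrix}.
\end{equation}
The result is
\begin{equation}\label{eq:after}
\big[\,\nu_tr_t+\Pi_t(Z^t\alpha_t+c_t\xi_t),\ \ Z^{t+1},\ \ \Pi_t\Xi'\,\big].
\end{equation}
Only the first column has a component along $r_t$. So $u_t$ is the first vector of the rotated basis, $Xu_t$ is the first column of \eqref{eq:after}, and the other columns give the claim for $t+1$.

In a right round, write $O=O'U^\top$, where $U$ is Haar orthogonal and $O'$ is an independent uniform basis with first vector $u_t$. The first two entries of the first column of $U$ form $\alpha_t^\circ$. Given that column, we may replace $U$ by any orthogonal matrix with the same first column, absorbing the difference into $O'$. Choose a rotation of the last $p-t-1$ coordinates followed by \eqref{eq:rot}. This gives \eqref{eq:after} with $r_t=0$.

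The component $(I-\Pi_t)\xi_t$ has not been used, and we identify it with $(I-\Pi_t)\xi'_t$. Under $Q$ the same argument applies with no distinguished columns.
\end{proof}

With probability $1-o(1)$, for all $t\le T$,
\begin{equation}\label{eq:reg}
\|Z\|\le2\sqrt n,\qquad|\xi_t|\le2\sqrt n,\qquad|\chi_t-\sqrt p|\le\log p,\qquad\sqrt p\,|\alpha_t^\circ|\le\log p .
\end{equation}
Define $\hat Z^t$ by the recursion for $Z^t$ with $\Pi_t$ omitted, so that $Z^t=\Pi_{t-1}\hat Z^t$.

\begin{lemma}\label{lem:expand}
Let $1\le A\le p^{0.3}$ and $\kappa=A/\sqrt p$. Suppose that \eqref{eq:reg} holds and $f_k\prec A$ for all $k<t$. Then $\sqrt p\,\alpha_k-f_k\prec A(p^{-1/2}+\kappa^2)$ for $k<t$, and
\begin{equation}\label{eq:Zhat}
Z^t-Z\prec A,\qquad \hat Z^t=Z\big(I+\Op(\kappa^2)\big)-\sum_{k<t}\xi_k\big(\alpha_k+\Op(\kappa^3)\big)^\top .
\end{equation}
If also $f_t\prec A$, then $e_t:=g_t-\xi_t-Z\alpha_t$ satisfies
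\begin{equation}\label{eq:e}
e_t=Z\,\Op(\kappa^3)+\sum_{k\le t}\Op(\kappa^2)\,\xi_k+\sum_{k\le t}\Op(\kappa A)\,r_k,\qquad\text{and hence}\qquad e_t\prec\kappa A .
\end{equation}
\end{lemma}

\begin{proof}
In a left round $\nu_k/\sqrt p=1+\Op(p^{-1/2}+\kappa^2)$, which gives the first claim. Unrolling the recursion gives the formula for $\hat Z^t$. In particular $\hat Z^t-Z\prec A$ and $\|Z^k\|=O(\sqrt p)$. Since $\Pi_kZ^k=Z^k-r_kf_k^\top$, each increment $Z^{k+1}-Z^k$ is $\Op(A)$, which proves \eqref{eq:Zhat}.

Finally, $g_t-\xi_t=\Pi_tv$ with $v=\hat Z^t\alpha_t+(c_t-1)\xi_t$. The vector $v-Z\alpha_t$ gives the first two terms of \eqref{eq:e}. The vector $(I-\Pi_t)v$ lies in the span of the $r_k$, and its norm is at most $\|\hat Z^t-\Pi_tZ^t\|\,|\alpha_t|+|\alpha_t|^2|\xi_t|\prec\kappa A$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We may assume that there are exactly $T$ rounds, and take $P_\psi$ and $Q$ to be laws of the transcript. Let $R=[r_1,\dots,r_T]$ and $G=[g_1,\dots,g_T]$. Let $N_a$ be the strictly lower triangular part of $p^{-1/2}R^\top\diag(\sigma^a\circ h)G$, and define the event
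\[
\mathcal E_\psi:=\big\{\|(I-N_a)^{-1}\|\le p^{0.05}\text{ for }a=1,2\big\}.
\]

\subsection{A Well-Conditioned Run Reveals Nothing}

\begin{lemma}\label{lem:tv}
$\TV(P_\psi,Q)\le Q(\mathcal E_\psi^c)+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a surrogate model.} Let $A=p^{0.1}$ and $\Theta=(Z,(\alpha^\circ_t)_{t\le T})$. Under $P_\psi$, the equations of Lemma \ref{lem:rounds} can be solved successively for $\chi_t$, $\xi_t$ and $Z^{t+1}$. So $f_t$ is a function of $\Theta$ and the transcript before round $t$. Extend this function measurably to all arguments, and put
\[
\bar f_t=f_t\one\{|f_t|\le A\},\qquad \bar Z_{ia}=Z_{ia}\one\{|Z_{ia}|\le\log p\}.
\]
Under the surrogate law $P^\circ$, the variables $\Theta$, $y$ and the seed are distributed as under $P_\psi$. The pair $(u_t,\nu_t)$ is generated as under $Q$, and
\[
g_t=p^{-1/2}\bar Z\bar f_t+\text{a fresh }\N(0,I_n)\text{ vector}.
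\]
Given $y$, the entries of $\bar Z$ are independent, and they are symmetric because the link is even. Let $v_a\in\R^n$ be the vector of conditional variances of the column $\bar Z_a$. Since $\E[\zeta^2\one\{|\zeta|>\log p\}]=p^{-\omega(1)}$, with probability $1-o(1)$ we have $\bar Z=Z$ and
\begin{equation}\label{eq:var}
\|v_a-\one-\sigma^a\circ h\|_\infty\le1/p,\qquad a=1,2.
\end{equation}

\emph{Step 2: the surrogate transcript is close to $Q$.} Given $\Theta$, $y$ and the seed, the first $t$ rounds have density
\[
\Lambda_t(\Theta)=\exp\sum_{k\le t}\Big(\frac{\ip{g_k}{\bar Z\bar f_k}}{\sqrt p}-\frac{|\bar Z\bar f_k|^2}{2p}\Big)
\]
with respect to $Q$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $y$. The product $\Lambda_T(\Theta)\Lambda_T(\Theta')$ is a density of the same form, with the two drifts added, times $\exp(\sum_k\bar f_k^\top\bar Z^\top\bar Z'\bar f'_k/p)$. The chi-squared divergence of the surrogate transcript from $Q$ is therefore at most
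\[
\E\exp\big(TA^2\|\bar Z^\top\bar Z'\|/p\big)-1=o(1).
\]
Here we used that each of the four entries of $\bar Z^\top\bar Z'$ is a sum of $n$ independent symmetric variables bounded by $\log^2p$, and that $TA^2\sqrt n\log^2p/p\to0$.

\emph{Step 3: the overlaps follow their drift.} We claim that with $P^\circ$-probability $1-o(1)$, for all $t$ and $a$,
\begin{equation}\label{eq:drift}
\ip{r_t}{\bar Z_a}=p^{-1/2}\sum_{k<t}\ip{r_t}{v_a\circ g_k}\bar f_{k,a}+\Op(1).
\end{equation}
We may restrict to the event on which \eqref{eq:var} holds, $|g_k|\le2\sqrt n$ for all $k$, and
\begin{equation}\label{eq:good}
G^\top\diag(v_a)G-nI\prec\sqrt p\quad(a=1,2),\qquad\bar Z^\top\bar Z-nI\prec\sqrt p .
\end{equation}
By \eqref{eq:conc} and Step 2, this event has probability $1-o(1)$. Fix $t$ and $a$, and keep only the restrictions that involve rounds before $t$.

For an array $f=(f_k)_{k<t}$ with all $|f_k|\le A$, set
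\[
\Phi(f)=p^{-1/2}\sum_{k<t}g_kf_k^\top\in\R^{n\times2},\qquad D(f)=\ip{r_t}{\bar Z_a-v_a\circ\Phi(f)_a}.
\]
We may also assume that the entries of the $g_k$ are at most $\log p$, so that those of $\Phi(f)$ are $\Op(A/\sqrt p)$. Take a deterministic net of at most $p^{5T}$ arrays that approximates each $f_k$ within $p^{-2}$. If $f$ is the net point nearest to $\bar f$, then $|D(f)-D(\bar f)|\le1$ and, by \eqref{eq:good},
\[
\Lambda_{t-1}(\Theta)\le2\exp\Big(\ip{\bar Z}{\Phi(f)}-\frac n{2p}\sum_k|f_k|^2\Big).
\]

Now fix a net point $f$, and work under the reference law in which $\Theta$ is independent of the $Q$-transcript given $y$. Condition on the transcript, which fixes $r_t$ and $\Phi=\Phi(f)$. The logarithmic moment generating function of $\bar Z_{ia}$ at $x$ is $v_{a,i}x^2/2+O(x^4\log^4p)$, and its derivative is $v_{a,i}x+O(|x|^3\log^4p)$. With \eqref{eq:good}, this gives
\[
\E\,e^{\ip{\bar Z}{\Phi}}\le2\exp\Big(\frac n{2p}\sum_k|f_k|^2\Big).
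\]
Under the law tilted by $e^{\ip{\bar Z}\Phi}$, the entries of $\bar Z$ remain independent and bounded by $\log p$, and the mean of $D(f)$ is $\Op(A^3/p)=o(1)$. Hoeffding's inequality and a sum over the net bound the $P^\circ$-probability that the restrictions hold and $|D(\bar f)|>x+2$ by
\[
8p^{5T}\exp\big(-x^2/(2\log^2p)\big).
\]
Taking $x=T\log^2p$ and summing over $t$ and $a$ proves \eqref{eq:drift}.

\emph{Step 4: coupling.} Run $P_\psi$ and $P^\circ$ with the same $\Theta$, $y$ and seed. Suppose that they agree before round $t$, that $\bar Z=Z$, that \eqref{eq:reg} holds so far, and that $|f_k|\le A$ for $k\le t$. In a left round, $u_t$ has the same law in both models. The two laws of $\nu_t^2$ are $O(A^2/\sqrt p)$ apart in total variation, because the chi-squared density is unimodal with maximum $O(p^{-1/2})$. Given $\nu_t$, under $P_\psi$,
\[
g_t\sim\N\big(\Pi_tZ^t\alpha_t,\ I-|\alpha_t|^2\Pi_t\big).
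\]
When \eqref{eq:reg} holds for $\chi_t$, Lemma \ref{lem:expand} shows that the mean is within $\Op(A^2/\sqrt p)$ of $Zf_t/\sqrt p$. The covariance is within $\Op(A^2/\sqrt p)$ of $I$ in Frobenius norm. So the two rounds can be coupled with failure probability $\Op(p^{-0.3})$.

It follows that, with probability $1-o(1)$, the transcripts agree before the first round $t_*$ with $|f_{t_*}|>A$, and agree entirely if there is no such round. For a left round $t\le t_*$, Lemma \ref{lem:expand} gives
\[
f_t=(\hat Z^t)^\top r_t=Z^\top r_t-p^{-1/2}\sum_{k<t}\ip{r_t}{g_k}f_k+\Op(1).
\]
Combining this with \eqref{eq:var} and \eqref{eq:drift}, we obtain
\[
f_{t,a}=\sum_{k<t}(N_a)_{tk}f_{k,a}+\Op(1),\qquad t\le t_* .
\]
This also holds in right rounds, where $r_t=0$ and $f_t\prec1$. The leading $t_*\times t_*$ block of $N_a$ is the same in both transcripts. As $N_a$ is triangular, if the surrogate transcript lies in $\mathcal E_\psi$ then $f_{t_*}\prec p^{0.05}$, contradicting $|f_{t_*}|>A$. The transcripts therefore differ with probability at most $P^\circ(\mathcal E_\psi^c)+o(1)$, and Step 2 completes the proof.
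\end{proof}

\subsection{From a Badly Conditioned Run to a Lift}

Run the algorithm under $Q$, so that $G$ is standard Gaussian and independent of $y$. Split $[n]$ into $\lfloor n^{1/5}\rfloor$ intervals $J$ of nearly equal length. Put $D_J=\diag(\one_J\circ h)$ and
\[
V_i:=\frac{R^\top D_JG}{\sqrt\lambda\,|J|},\qquad i\in J .
\]
By \eqref{eq:conc}, with probability $1-o(1)$ we have $\|D_JG\|^2\le(1+o(1))\lambda|J|$ for every $J$. The matrices $D_JGG^\top D_J$ occupy disjoint diagonal blocks and $\|R\|\le1$, so
\[
\sum_iV_iV_i^\top=R^\top\Big(\sum_J\frac{D_JGG^\top D_J}{\lambda|J|}\Big)R\preceq(1+o(1))I,\qquad\|V_i\|\le(1+o(1))n^{-2/5}.
\]
Let $\epsilon'=\epsilon/3$, and let $v,v'$ be independent uniform unit vectors in $\R^T$. Define
\[
W_i:=\frac1{1+2\epsilon'}\bigoplus_{j\in\{-1,0,1\}}\Big(V_i+\frac{j\epsilon'}{\sqrt n}\,vv'^\top\Big).
\]
With probability $1-o(1)$ this satisfies \eqref{eq:lift}; otherwise set $W=0$. The construction does not involve $\psi$.

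Fix an admissible $\psi$. Then $V(\sigma^a)=p^{-1/2}R^\top\diag(\bar\sigma^a\circ h)G$, where $\bar\sigma^a$ is obtained by averaging $\sigma^a$ over each interval. The two vectors differ on at most $K$ intervals, so replacing $\bar\sigma^a$ by $\sigma^a$ changes this matrix by $\Op(p^{-0.1})$. For $k\ge t$, the vector $g_k$ is independent of $(r_t,y)$, so the entries on and above the diagonal are then $\Op(p^{-1/2})$. Hence $V(\sigma^a)-N_a\prec p^{-0.1}$ with probability $1-o(1)$. On $\mathcal E_\psi^c$ there is thus a label $a$ for which $V:=V(\sigma^a)$ satisfies
\begin{equation}\label{eq:smin}
s_{\min}(I-V)\le2p^{-0.05},
\end{equation}
where $s_{\min}$ is the smallest singular value.

Let $c=\epsilon'\sqrt{\lambda/(pn)}\sum_i\sigma_i^a$, which is bounded below because $\psi$ is admissible. Suppose that $V$ and $V\pm cvv'^\top$ all have spectral radius less than $1/(1+\epsilon')$. Then
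\[
\varphi(z):=cz\,v'^\top(I-zV)^{-1}v
\]
is holomorphic on $|z|<1+\epsilon'$, and $\varphi(0)=0$. It omits the values $1$ and $-1$ there, since
\[
0\ne\det\big(I-z(V\pm cvv'^\top)\big)=\det(I-zV)\,(1\mp\varphi(z)).
\]
Schottky's theorem \citep{Ahl} states that a holomorphic function on a disc that omits two fixed values is bounded on each smaller concentric disc, in terms only of the radii and its value at the centre. Thus $|\varphi(1)|\le C(\epsilon)$.

On the other hand, with probability $1-o(1)$ over $v$ and $v'$,
\[
|v'^\top(I-V)^{-1}v|\ge\frac{\|(I-V)^{-1}\|}{T\log p},
\]
and the right side diverges by \eqref{eq:smin}. So, outside an event of probability $o(1)$, the event $\mathcal E_\psi^c$ implies
\[
\gain(W,\psi)\ge\frac1{(1+\epsilon')(1+2\epsilon')}\ge1-\epsilon .
\]
Together with Lemma \ref{lem:tv}, this proves Theorem \ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

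The vectors $g_t$ of lifted AMP depend on $X$ only through $XX^\top$, whose joint law with $y$ does not depend on $B$. We may therefore take $B$ uniform and apply Lemma \ref{lem:rounds} with $T=mk_{\max}+1$. Put $A=p^{0.28}$ and $\kappa=p^{-0.22}$.

Every input, including the last, has the form
\[
\tilde r_t=\lambda^{-1/2}\sum_{k<t}w_{tk}\circ h\circ g_k+\omega_t,\qquad|w_{tk}|\le1,\quad\|w_{tk}\|_\infty\le n^{-2/5},
\]
where $\omega_t$ is the noise from \eqref{eq:amp}, or zero in the last step. The vectors $w_{tk}$ are deterministic once the stopping step and its pilot cell are specified. We take a union bound over these polynomially many choices. Let $r_t^0$ be the same expression with $\xi_k$ in place of $g_k$.

\begin{lemma}\label{lem:linear}
With probability $1-o(1)$, the following holds for every $t$. If $f_k\prec A$ for all $k<t$, then
\begin{equation}\label{eq:linear}
f_{t,a}=\ip{Z_a}{r_t^0}+\sqrt{\frac\lambda p}\sum_{k<t}\ip{w_{tk}}{\sigma^a}f_{k,a}+\Op(p^{-0.06}),\qquad\ip{Z_a}{r^0_t}\prec1 .
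\end{equation}
In particular $f_t\prec A$. Moreover, every pure cell $I$ with label $a$ has
\begin{equation}\label{eq:score}
s_I(g_t)=\lambda f_{t,a}^2/p+\Op(p^{-0.49}).
\end{equation}
\end{lemma}

\begin{proof}
We have $\E[h_iZ_{ia}Z_{ia'}]=\lambda\one\{a=a'=\psi_i\}$. The choice of $S_k$ gives $\E\ip{r_t^0}{r_k^0}=\one\{t=k\}$. Write $z=w\circ h\circ Z_a$ for a \emph{test vector}, where $w$ is any of the $w_{tk}$. By \eqref{eq:conc}, we may assume \eqref{eq:reg} and, for all indices,
\begin{gather}
\ip{r_t^0}{r_k^0}=\one\{t=k\}+\Op(p^{-0.4}),\qquad\ip{\xi_k}{r_t^0}\prec1,\qquad\ip{Z_a}{r_t^0}\prec1,\label{eq:c1}\\
z\prec1,\quad\ip z{\xi_k}\prec1,\quad\ip z{r_k^0}\prec p^{-0.4},\quad\ip z{Z_{a'}}=\lambda\ip w{\sigma^a}\one\{a=a'\}+\Op(1).\label{eq:c2}
\end{gather}
We may also assume that $\|h\|_\infty\prec1$.

\emph{Orthogonalization has little effect.} Substituting $g_k=\xi_k+Z\alpha_k+e_k$ splits $\tilde r_t$ as $r_t^0+r_t^1+r_t^2$. The term $r_t^1$ is a combination of test vectors with coefficients $\Op(\kappa)$. By \eqref{eq:e}, $r_t^2\prec p^{-0.4}\kappa A=p^{-0.34}$. By \eqref{eq:c1} and \eqref{eq:c2}, the Gram matrix of $\tilde r_1,\dots,\tilde r_t$ is therefore $I+\Op(p^{-0.34})$. It follows that
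\begin{equation}\label{eq:gs}
r_t=\tilde r_t+\sum_{k\le t}\Op(p^{-0.34})\,\tilde r_k,\qquad r_t-r_t^0\prec\kappa,
\end{equation}
and likewise for earlier steps. Thus $\ip z{r_k}\prec\kappa$ for $k\le t$, and \eqref{eq:e} gives
\begin{equation}\label{eq:ze}
\ip z{e_k}\prec\kappa^3\sqrt p+\kappa^2+\kappa^2A\prec p^{-0.16},\qquad k<t .
\end{equation}

\emph{The recursion.} By \eqref{eq:c2} and \eqref{eq:ze},
\[
\ip{Z_a}{\tilde r_t}=\ip{Z_a}{r_t^0}+\sqrt\lambda\sum_{k<t}\ip{w_{tk}}{\sigma^a}\alpha_{k,a}+\Op(p^{-0.16})\prec A .
\]
Also $\ip{\xi_k}{\tilde r_t}\prec1+\kappa+p^{1/2-0.34}\prec p^{0.16}$. The same bounds hold for earlier inputs. Hence \eqref{eq:Zhat} and \eqref{eq:gs} give
\[
f_t=(\hat Z^t)^\top r_t=Z^\top\tilde r_t+\Op\big(\kappa^2A+\kappa p^{0.16}+p^{-0.34}A\big)=Z^\top\tilde r_t+\Op(p^{-0.06}).
\]
Since $\sqrt p\,\alpha_k-f_k\prec p^{-0.16}$, this proves \eqref{eq:linear}.

\emph{The scores.} Now $f_t\prec A$, so \eqref{eq:e} applies to $e_t$. Recall that $|I|\asymp p^{0.98}$. By \eqref{eq:conc}, applied to the coefficients of the quadratic polynomial $\alpha\mapsto s_I(\xi_t+Z\alpha)$,
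\[
s_I(\xi_t+Z\alpha_t)=\lambda\alpha_{t,a}^2+\Op(p^{-0.49}).
\]
By Cauchy--Schwarz, the terms of $s_I(g_t)$ containing $(Z\alpha_t)\circ e_t$ or $e_t\circ e_t$ are $\Op(\kappa A^2/|I|)=\Op(p^{-0.64})$.

The remaining term is $2\sqrt n\,\ip{z'}{e_t}/|I|$, where $z'=n^{-1/2}\one_I\circ h\circ\xi_t$. We have $\E h_i=0$, and $\xi_t$ does not enter $r_k^0$ for $k\le t$. So \eqref{eq:conc} gives $z'\prec1$, $\ip{z'}{\xi_k}\prec1$ and $\ip{z'}{r_k^0}\prec p^{-1/2}$ for $k\le t$. As in \eqref{eq:ze}, we get $\ip{z'}{e_t}\prec p^{-0.16}$, and this term is also $\Op(p^{-0.64})$. This proves \eqref{eq:score}.
\end{proof}

At most $K$ cells are impure, and each label covers a tenth of the samples. So with probability $1-o(1)$, all pilot cells are pure and both labels occur among them. If the algorithm does not stop at step $t$, then \eqref{eq:score} gives $|f_t|\le2\lambda^{-1/2}A$. By induction, Lemma \ref{lem:linear} applies at every step up to and including the last, and the constants do not accumulate.

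\emph{The algorithm stops.} Choose a label $a$ and a unit vector $v\in\mathbb C^m$ with $v^*W(\sigma^a)=\mu v^*$ and $|\mu|\ge1+\epsilon$. Let $F^k,\vartheta^k\in\R^m$ collect the values $f_{t,a}$ and $\ip{Z_a}{r_t^0}$, respectively, over the steps of iteration $k$. If the algorithm never stops, \eqref{eq:linear} reads $F^k=W(\sigma^a)F^{k-1}+\vartheta^k+\Op(p^{-0.06})$ with $F^0=0$. For $k=k_{\max}$, this gives
\[
\mu^{1-k}v^*F^k=\sum_{j=1}^k\mu^{1-j}v^*\vartheta^j+\Op(p^{-0.06}).
\]
The sum is defined whether or not the algorithm stops. Given $Z$ and $\vartheta^2,\dots,\vartheta^k$, the vector $\vartheta^1$ is $\N(0,|Z_a|^2I_m/n)$, because $\Omega^1$ enters no other term. The sum therefore has modulus at least $p^{-0.03}$ with probability $1-o(1)$. Since $|\mu|^{k-1}\ge p$, we get $|F^k|\ge p^{0.96}$, which contradicts $F^k\prec A$.

\emph{The labels are correct.} Suppose that the algorithm stops at step $t$ with pilot cell $I$, whose label is $a$. By \eqref{eq:score}, $f_{t,a}^2\ge A^2/(2\lambda)$. The last step has the single weight $w_{t+1,t}=\one_I/\sqrt{|I|}$. With $a'$ the other label, \eqref{eq:linear} gives
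\[
f_{t+1,a}=\sqrt{\lambda|I|/p}\;f_{t,a}+\Op(1),\qquad f_{t+1,a'}\prec1 .
\]
By \eqref{eq:score}, pure cells with label $a$ have score at least a constant times $p^{-0.46}$. Pure cells with label $a'$ have score $\Op(p^{-0.49})$. The threshold $p^{-0.475}$ separates them. \qed

\section{Proofs of Proposition \ref{prop:prior} and Corollary \ref{cor:uniform}}\label{app:prior}

The first condition in \eqref{eq:lift} says that the map $\mathcal W:\mathbb C^n\otimes\mathbb C^m\to\mathbb C^m$ with $\mathcal W(x\otimes F)=\sum_ix_iW_iF$ is a contraction.

\begin{lemma}\label{lem:kernel}
Let $(\sigma_s)_{s\in\cS}$ be a finite family in $\{0,1\}^n$, and put $x_s=\sqrt{\lambda/p}\,\sigma_s$. Suppose that $W(\sigma_s)F_s=\mu_sF_s$, where $F_s\in\mathbb C^m$ is a unit vector and $|\mu_s|\ge\mu>0$. Then for all weights $w_s\ge0$,
\[
\sum_{s,s'}w_sw_{s'}\big(\ip{x_s}{x_{s'}}-\mu^2\big)|\ip{F_s}{F_{s'}}|^2\ge0 .
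\]
\end{lemma}

\begin{proof}
We have
\[
M:=\sum_sw_sF_sF_s^*=\mathcal W\sum_s\frac{w_s}{\mu_s}(x_s\otimes F_s)F_s^* .
\]
Take squared Frobenius norms. Since $\mathcal W$ is a contraction and $\ip{x_s}{x_{s'}}\ge0$,
\[
\sum_{s,s'}w_sw_{s'}|\ip{F_s}{F_{s'}}|^2\le\mu^{-2}\sum_{s,s'}w_sw_{s'}\ip{x_s}{x_{s'}}|\ip{F_s}{F_{s'}}|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prior}]
Let $\cS$ be the set of configurations with $\spr W(\sigma^a)\ge\mu$, and let $w_s$ be the prior probabilities. By Lemma \ref{lem:kernel},
\[
\sum_{s,s'}w_sw_{s'}\big(\ip{x_s}{x_{s'}}-\mu^2+\eta\big)|\ip{F_s}{F_{s'}}|^2\ge\eta\tr M^2\ge\frac\eta m(\tr M)^2=\frac\eta m\P(\Psi\in\cS)^2 .
\]
A term on the left is positive only if $\ip{x_s}{x_{s'}}>\mu^2-\eta$, and it is then at most $w_sw_{s'}\lambda n/p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Encode $\Psi$ and $\Psi'$ as sign sequences $s$ and $s'$. First suppose that they are independent stationary Markov chains with flip probability $K/(n-1)$. Then $s$, $s'$ and $s\circ s'$ are reversible chains with second eigenvalue $\lambda_2\in[0,1-2K/n]$. For such a chain, \citet{LP} bound the probability that the average of a $[0,1]$-valued function exceeds its mean by $x$ by $\exp(-2nx^2(1-\lambda_2)/(1+\lambda_2))$. So each of the three sign averages exceeds $\eta$ in modulus with probability at most $2e^{-K\eta^2/2}$.

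The number of flips is binomial with mean and mode $K$, so it equals $K$ with probability at least $1/(4K+2)$. Conditioning on this event gives the prior in the statement. Under that prior, both labels therefore have frequency $1/2+o(1)$ in probability, and
\[
\P\Big(\ip{\sigma^a(\Psi)}{\sigma^a(\Psi')}>\frac{(1+3\eta)n}4\Big)\le6(4K+2)^2e^{-K\eta^2/2}.
\]
If $\lambda\delta<4$, choose $\eta$ and $\epsilon$ with $\lambda\delta(1+3\eta)/4<(1-\epsilon)^2-\eta$. Proposition \ref{prop:prior} and Theorem \ref{thm:lower} give the lower bound in (b), for any $c<\eta^2/2$. Part (c) follows from Theorem \ref{thm:lower} and the bound $\|W(\sigma)\|\le\sqrt{\lambda/p}\,|\sigma|$.

For (a), the lift $W_i=n^{-1/2}$ has gain at least $\frac12\sqrt{\lambda n/p}$. For the upper bound in (b), split $[n]$ into $\lceil K/\eta\rceil$ intervals of nearly equal length. Take the direct sum of the scalar lifts $\one_U/\sqrt{|U|}$ over all nonempty unions $U$ of these intervals. One such union lies inside the larger label class and has size at least $(1/2-2\eta)n$. The gain is thus at least $\sqrt{(1/2-2\eta)\lambda n/p}$, whose limit exceeds $1$ for small $\eta$. In both cases Theorem \ref{thm:upper} applies.
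\end{proof}

\section{Proof of Theorem \ref{thm:grid}}\label{app:grid}

Identify $\mathcal B_K$ with the balanced vectors $s\in\{\pm1\}^K$, of which there are at least $2^K/(K+1)$. In the orthonormal basis of normalized block indicators,
\begin{equation}\label{eq:x}
x_s:=\sqrt{\frac\lambda p}\,\sigma^1=\frac{\theta(\one+s)}{\sqrt K},\qquad\ip{x_s}{x_{s'}}=\theta^2\Big(1+\frac{\ip s{s'}}K\Big),\qquad\theta^2:=\frac{\lambda n}{4p}\to\frac1{1+b}.
\end{equation}
The second label corresponds to $-s$.

\subsection{Lower Bounds}

Fix a lift of width $m$ and put $\mu=1-\epsilon$. Let $\cS$ be the set of balanced $s$ with $\spr W(\sigma^1)\ge\mu$, and assume that it is nonempty. The number $b_\mu:=\mu^2/\theta^2-1$ is arbitrarily close to $b$ for small $\epsilon$ and large $p$. By Theorem \ref{thm:lower}, part (a) follows once we show that, for small $\epsilon$,
\begin{equation}\label{eq:goal}
2^{-K}|\cS|\le m\,e^{-(E_--\eta/2)K}.
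\end{equation}

\paragraph{The Code Bound}
Fix $d'\in(d,1/2)$, and take $\epsilon$ so small that $b_\mu-(1-2d')$ is bounded below by a positive constant. Let $\mathcal C\subset\cS$ have distance at least $d'K$. Apply Proposition \ref{prop:prior} to the uniform prior on $\mathcal C$, with slack $\theta^2(b_\mu-1+2d')$. By \eqref{eq:x}, the event on its right side forces $\Psi=\Psi'$, so $|\mathcal C|=O(m)$. Intersecting $\cS$ with a uniformly random translate of an optimal code gives
\[
2^{-K}|\cS|\,A_2(K,\lceil d'K\rceil)=O(m).
\]
Taking $d'$ close to $d$ proves \eqref{eq:goal} with $R(d)$ in place of $E_-$.

\paragraph{The Entropy Bound}
We show that
\begin{equation}\label{eq:ent}
\log m+K\log2-\log|\cS|\ge KE_{\rm ent}(b_\mu),
\end{equation}
which completes the proof of \eqref{eq:goal}.

\emph{Step 1: an ensemble of states.} Take eigenvectors $F_s$ as in Lemma \ref{lem:kernel}. The function
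\[
\frac12\sum_{s,s'}w_sw_{s'}|\ip{F_s}{F_{s'}}|^2-\frac1{|\cS|}\sum_s\log w_s
\]
is coercive on $(0,\infty)^\cS$, so it has a minimizer. There, $M=\sum_sw_sF_sF_s^*$ satisfies $w_sF_s^*MF_s=1/|\cS|$ for all $s$. Work on the range of $M$, and define
\[
\rho_s=w_sM^{1/2}F_sF_s^*M^{1/2},\qquad\rho=\sum_s\rho_s=M^2,\qquad\Delta_j=\sum_ss_j\rho_s .
\]
Then $\tr\rho_s=1/|\cS|$, $\tr\rho=1$ and $-\rho\preceq\Delta_j\preceq\rho$. Moreover,
\[
b_j:=\tr(\rho^{-1/2}\Delta_j\rho^{-1/2}\Delta_j)=\sum_{s,s'}w_sw_{s'}s_js'_j|\ip{F_s}{F_{s'}}|^2 .
\]
Lemma \ref{lem:kernel} and \eqref{eq:x} give $\bar b:=K^{-1}\sum_jb_j\ge b_\mu$.

\emph{Step 2: subadditivity.} Let $S(\cdot)=-\tr(\cdot\log\cdot)$. The block-diagonal state $\bigoplus_s\rho_s$ describes a uniform $s\in\cS$ together with a quantum system $\mathsf Q$ of dimension at most $m$. Its conditional entropy satisfies $S(s\mid\mathsf Q)\ge\log|\cS|-\log m$. Strong subadditivity \citep{LR} gives $S(s\mid\mathsf Q)\le\sum_jS(s_j\mid\mathsf Q)$. The state of $(s_j,\mathsf Q)$ has blocks $(\rho\pm\Delta_j)/2$. Therefore
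\begin{equation}\label{eq:ssa}
\log m+K\log2-\log|\cS|\ge\sum_{j=1}^K\Big(S(\rho)-\frac{S(\rho+\Delta_j)+S(\rho-\Delta_j)}2\Big).
\end{equation}

\emph{Step 3: one coordinate.} Let $\phi(t)=-S(\rho+t\Delta_j)$ and $C_x=(\rho+xI)^{-1/2}\Delta_j(\rho+xI)^{-1/2}$, so that $\|C_x\|\le1$. For $|t|<1$, the integral formula for the derivative of the matrix logarithm gives
\[
\phi''(t)=\int_0^\infty\tr\big[C_x^2(I+tC_x)^{-2}\big]\,dx .
\]
By convexity of $c\mapsto(1+c)^{-2}$, we have $\phi''(t)+\phi''(-t)\ge2\phi''(0)$. The $j$th term of \eqref{eq:ssa} is thus at least $\phi''(0)/2$.

Use an eigenbasis of $\rho$, with eigenvalues $\pi_k$, and put
\[
\tau_{jkl}=\frac{|(\Delta_j)_{kl}|^2}{\sqrt{\pi_k\pi_l}},\qquad x_{kl}=\frac12\log\frac{\pi_k}{\pi_l},\qquad L(c)=\int_0^\infty\frac{dt}{c+\cosh t}.
\]
The function $L$ is convex and decreasing, and $L(\cosh x)=x/\sinh x$. Hence
\[
\phi''(0)=\sum_{k,l}|(\Delta_j)_{kl}|^2\,\frac{\log\pi_k-\log\pi_l}{\pi_k-\pi_l}=\sum_{k,l}\tau_{jkl}L(\cosh x_{kl}),
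\]
where the quotient is $1/\pi_k$ if $\pi_k=\pi_l$. We also have
\[
\sum_{k,l}\tau_{jkl}=b_j,\qquad\sum_{k,l}\tau_{jkl}\cosh x_{kl}=\tr(\Delta_j\rho^{-1}\Delta_j)=\tr(\rho C_0^2)\le1 .
\]
By Jensen's inequality over $(j,k,l)$, the right side of \eqref{eq:ssa} is at least
\[
\tfrac12K\bar b\,L(1/\bar b)\ge\tfrac12Kb_\mu L(1/b_\mu)=KE_{\rm ent}(b_\mu).
\]
This proves \eqref{eq:ent}, and hence part (a).

\subsection{The MRRW Lift}

Fix $\beta<1/2$ slightly larger than $(1-\sqrt{1-b^2})/2$, so that $2\sqrt{\beta(1-\beta)}>b$. Consider the subgraph of the hypercube on the sets $U\subset[K]$ with $|U|\le\beta K$. It has $m\le e^{KH(\beta)}$ vertices, and its largest adjacency eigenvalue satisfies $\Lambda\ge(2\sqrt{\beta(1-\beta)}-o(1))K$ \citep{FT,NS09}. Let $(c_U)$ be a nonnegative eigenvector for $\Lambda$, extended by zero to all subsets. Put $s^U=\prod_{j\in U}s_j$ and $F_s=(\sqrt{c_U}\,s^U)_{|U|\le\beta K}\in\R^m$. Then
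\[
\big(\ip s{s'}-\Lambda\big)\ip{F_s}{F_{s'}}=\sum_{U\subset[K]}\Big(\sum_{j=1}^Kc_{U\triangle\{j\}}-\Lambda c_U\Big)s^Us'^U .
\]
The coefficients vanish for $|U|\le\beta K$ and are nonnegative otherwise, so this kernel is positive semidefinite. Set $\mu^2=\theta^2(1+\Lambda/K)$. By \eqref{eq:x}, for all real coefficients $(t_s)$ indexed by balanced $s$,
\[
\Big|\sum_st_s\,\mu F_s\Big|\le\Big|\sum_st_s\,x_s\otimes F_s\Big| .
\]
As in Pick interpolation \citep{AM}, the assignment $x_s\otimes F_s\mapsto\mu F_s$ therefore extends to a linear contraction on the span of these vectors. Extend it by zero on the orthogonal complement. The resulting matrices $W_i$ are constant on blocks, so they satisfy \eqref{eq:lift}, and $W(\sigma^1)F_s=\mu F_s$ for every balanced $s$. Since $\liminf\mu>1$, this proves (b) with $E_{\rm MRRW}$ in place of $E_+$, by Theorem \ref{thm:upper}.

\subsection{Diagonal Lifts}

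Write $I(x)=\log2-H((1-x)/2)$, so that $E_{\rm EB}(b)=I(\sqrt b)$. Fix $x$ slightly larger than $\sqrt b$. A uniform $v\in\{\pm1\}^K$ satisfies $\ip vs\ge xK$ with probability $e^{-(I(x)+o(1))K}$. By a union bound, some collection of $e^{(I(x)+o(1))K}$ such vectors covers every $s$ in this way. For each $v$ in the collection, let $v_\perp$ be its component orthogonal to $\one$, and use the block-constant weights
\[
w=\frac{\one+xv_\perp}{\sqrt{K(1+x^2)}},\qquad|w|\le1 .
\]
If $s$ is balanced and $\ip vs\ge xK$, then $\ip w{x_s}\ge\theta\sqrt{1+x^2}$, whose limit exceeds $1$. This proves the first half of (c) and completes (b).

Conversely, each diagonal entry of a diagonal lift contributes an eigenvalue $\ip w{x_s}$ with $w\in\R^K$ and $|w|\le1$. Let $\hat w\perp\one$ be a unit vector with $w\in\operatorname{span}(\one,\hat w)$. By Cauchy--Schwarz, $|\ip w{x_s}|\le\theta(1+\ip{\hat w}s^2/K)^{1/2}$. So $|\ip w{x_s}|\ge\mu=1-\epsilon$ requires $|\ip{\hat w}s|\ge\sqrt{b_\mu K}$. For $s$ uniform on the cube, concavity of $z\mapsto\log\cosh\sqrt z$ gives
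\[
\log\E\,e^{t\sqrt K\ip{\hat w}s}\le K\log\cosh t .
\]
The Legendre transform of $\log\cosh$ is $I$. By Chernoff's bound, each entry therefore serves a fraction at most $2e^{-KI(\sqrt{b_\mu})}$ of the cube. A union bound over the entries and the two labels proves the second half of (c).

\subsection{Comparing the Exponents}

Let $u=\sqrt{1-b^2}$, so that $\operatorname{arccosh}(1/b)=\operatorname{artanh}u$. Expanding in powers of $u$ gives
\[
E_{\rm ent}(b)=\sum_{k\ge1}\frac{1-u^{2k}}{(2k-1)(2k+1)},\qquad E_{\rm MRRW}(b)=\sum_{k\ge1}\frac{1-u^{2k}}{(2k-1)\,2k}.
\]
Comparing terms shows that $E_{\rm MRRW}\le\frac32E_{\rm ent}$. As $b\to0$, the closed forms show that both are asymptotic to $\frac12b^2\log(1/b)$, while $E_{\rm EB}(b)\sim b/2$. As $b\to1$, the Gilbert--Varshamov bound tends to $\log2$. Finally, $E_-\le E_+\le\log2$, by applying \eqref{eq:goal} to the lifts constructed above. Part (d) follows. \qed

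\end{document}
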